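# Dimension and entropy of Lur'e systems beyond the circle criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circle criterion for $p$-dominance certifies that the asymptotic behavior of a Lur'e system is at most $p$-dimensional. We determine how complex this behavior can become when the criterion is violated. The linear part is minimal and strictly proper, is stabilized by a constant gain inside the sector, and strictly violates the unshifted circle criterion at some frequency. The nonlinearity ranges over the time-invariant dynamic systems, of any order, that satisfy the differential sector condition with rate $\lambda$. For every sufficiently small $\lambda>0$, the supremum of the Hausdorff dimension of the global attractor is exactly $\beta(\lambda)/\lambda$, where $\beta(\lambda)$ is given by a maximal Bode integral of the shifted transfer function. For $\lambda=0$, the supremum of the topological entropy is exactly $\beta(0)$. For time-periodic nonlinearities, the dimension formula holds under explicit conditions on $\lambda$.

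## 1 Introduction

The frequency response of a linear system constrains its feedback interconnection with a sector-bounded nonlinearity. The available results include (i) the circle criterion, which in differential form gives contraction; (ii) its shifted version, developed by Smith [3] and by Miranda-Villatoro, Forni and Sepulchre [1, 2], which reduces the asymptotic behavior to $p$ dimensions; and (iii) volume estimates, which bound dimension and entropy when no such reduction is available [4, 5].

All of these are upper bounds. They leave open how much complexity a given linear system and sector actually permit. An unstable linearization does not answer this question, since it may lead to nothing more than a second equilibrium or a limit cycle.

The present paper answers it for dynamic nonlinearities that satisfy the differential sector condition with rate $\lambda$, the class used in the interconnection theory of [2]. Suppose that a constant gain inside the sector stabilizes the loop and that the unshifted circle criterion is strictly violated at some frequency. We prove that
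$$\sup\dim_H=\frac{\beta(\lambda)}{\lambda}\quad\text{for all small }\lambda>0,\qquad \sup h_{\rm top}=\beta(0)\quad\text{for }\lambda=0 .$$
The suprema are over compact invariant sets of autonomous loops. The number $\beta(\lambda)$ is computed from the linear part alone, either with a quadratic storage or with a Bode integral. Under these assumptions, every violation of the circle criterion therefore permits chaos, in an amount that is known exactly. For memoryless nonlinearities acting on the given linear part, the formulas are only upper bounds.

The upper bounds follow the established method of adapted metrics [4, 5, 7, 8] and are close to the small-gain entropy estimate of Matveev, Proskurnikov, Pogromsky and Fridman [6]. An exact worst-case entropy is known for switched linear systems [9], where no bounded recurrent motion is required.

Our contribution is the lower bound. It draws on Newhouse's conversion of Lyapunov exponents into horseshoes [10], extended by Buzzi, Crovisier and Fisher [11], on the use of homoclinic orbits by Turaev and Zelik to estimate attractor dimension from below [12], and on overlapping baker maps [13]. The difficulty here is that the linear part is fixed. The homoclinic orbit and the folding must both be produced through the feedback channel, without leaving the sector.

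The paper is organized as follows. Sections 2 and 3 study $\beta$ in the time domain and in the frequency domain. Section 4 contains the feedback constructions. Section 5 proves the main theorems and gives examples.

**Notation.** For a symmetric matrix, $M=M_+-M_-$ is the decomposition into positive and negative parts. For a square matrix with eigenvalues $s_i$, we set $S_\lambda(M)=\sum_i\max(0,\operatorname{Re}s_i+\lambda)$. Hausdorff dimension, upper box dimension and topological entropy are $\dim_H$, $\dim_B$ and $h_{\rm top}$. Logarithms are natural. A set is invariant if the dynamics maps it onto itself. The letter $c$ denotes positive constants.

## 2 Volume growth in the time domain

### 2.1 Lur'e systems with dynamic nonlinearities

The linear part is a real minimal realization
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n, \tag{1}$$
with transfer function $H$. We normalize the sector to the unit ball. For a system $G$ in negative feedback with $\partial\varphi\in[K_1,K_2]$, the usual loop transformation gives
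$$H=\tfrac12(K_2-K_1)\,G\,\big(I+\tfrac12(K_1+K_2)G\big)^{-1}.$$
The frequency inequality of [1] then reads $\|H(j\omega-\lambda)\|<1$.

**Definition 2.1.** Let $\Delta$ be a system $\dot z=f(z,y)$, $u=g(z,y)$ of any finite order, with $f,g$ of class $C^1$ and with bounded derivatives. It is *admissible with rate* $\lambda\ge0$ if its linearization satisfies
$$2\,\delta z^\top\dot{\delta z}+2\lambda|\delta z|^2\le|\delta y|^2-|\delta u|^2-m\big(|\delta y|^2+|\delta z|^2\big) \tag{2}$$
everywhere, for some *margin* $m\ge0$. It is *strictly* admissible if $m>0$.

A memoryless nonlinearity in the sector is admissible with every rate. Nonlinearities are time-invariant unless stated otherwise.

### 2.2 An upper bound

For $P\succ0$, put $A_\lambda=A+\lambda I$ and
$$R_\lambda(P)=P^{-1/2}\big(A_\lambda^\top P+PA_\lambda+C^\top C+PBB^\top P\big)P^{-1/2},\qquad \beta(\lambda)=\inf_{P\succ0}\tfrac12\operatorname{tr}R_\lambda(P)_+ . \tag{3}$$
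Thus $\beta(\lambda)$ measures the failure of the bounded real inequality. It is nondecreasing in $\lambda$.

**Proposition 2.2.** Let $\Delta$ be admissible with rate $\lambda$. Every compact invariant set of the loop satisfies $h_{\rm top}\le\beta(0)$ and, if $\lambda>0$, $\dim_B\le\beta(\lambda)/\lambda$. For time-periodic $\Delta$, the dimension bound holds for the period map. For linear $\Delta$, the closed-loop matrix satisfies $S_\lambda\le\beta(\lambda)$.

*Proof of Proposition 2.2.* Fix $P$ and let $b=\frac12\operatorname{tr}R_\lambda(P)_+$. Use (2) and $2\delta x^\top PB\delta u-|\delta u|^2\le|B^\top P\delta x|^2$. In the coordinates $(P^{1/2}x,z)$, the closed-loop Jacobian $J$ then satisfies
$$J+J^\top+2\lambda I\preceq\operatorname{diag}\big(R_\lambda(P)_+,0\big). \tag{4}$$
By Liouville's formula, the singular values of the linearized time-$t$ map satisfy $\prod_i\max(1,e^{\lambda t}\sigma_i)\le e^{bt}$. This proves the last claim.

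Fix $t$. For small $r$, the image of the part of the invariant set in an $r$-ball is covered by $ce^{bt}$ balls of radius $re^{-\lambda t}/2$, where $c$ depends only on the state dimension. Iteration gives $\dim_B\le(bt+\log c)/(\lambda t)$. Since $\Delta$ is also admissible with rate $0$, the same covers with $\lambda=0$ give $h_{\rm top}\le b+(\log c)/t$. Let $t\to\infty$ and optimize over $P$. ∎

## 3 Volume growth in the frequency domain

### 3.1 An extremal linear loop

Our constructions start from a linear loop that attains $\beta(\lambda)$. We obtain it by extending the necessity part of the small-gain theorem [14], through a minimization over realizations in the manner of Kempf and Ness [15].

**Proposition 3.1.** The infimum in (3) is attained. There is a linear admissible $\Delta$ with rate $\lambda$ and order at most $n$ whose loop satisfies $S_\lambda=\beta(\lambda)$ and has at most $n$ poles in $\operatorname{Re}s>-\lambda$.

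*Proof of Proposition 3.1.* For $P=T^\top T$, the matrix $R_\lambda(P)$ is orthogonally similar to
$$R=\tilde A+\tilde A^\top+\tilde B\tilde B^\top+\tilde C^\top\tilde C,\qquad(\tilde A,\tilde B,\tilde C)=(TA_\lambda T^{-1},TB,CT^{-1}).$$
Since $\operatorname{tr}\tilde A$ is fixed, a bound on $\operatorname{tr}R_+$ bounds $\tilde B$, $\tilde C$ and $R_-$, hence the symmetric part of $\tilde A$. Since $\operatorname{tr}\tilde A^2$ is fixed, the skew part is bounded too. Controllability and observability then bound $T$ and $T^{-1}$. So a minimizer exists, and we choose coordinates in which it is $T=I$. If $\beta(\lambda)=0$, take $\Delta=0$.

Otherwise, write $\operatorname{tr}R_+=\max_{0\preceq\Pi\preceq I}\operatorname{tr}\Pi R$. The maximizers form a compact convex set and satisfy $\Pi R_+=R_+$, $\Pi R_-=0$. By Danskin's formula and separation, $\operatorname{tr}\Pi R$ is stationary at $T=I$ for some maximizer $\Pi$. With $F=A_\lambda+BB^\top$, stationarity reads
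$$F\Pi=\Pi(A_\lambda+C^\top C),\qquad\text{hence}\qquad F\Pi+\Pi F^\top=R_+ .$$

Let the columns of $X$ be an orthonormal basis of the range of $\Pi$. Then $FX=XF_0$ for some $F_0$. Put $V=(X^\top\Pi X)^{-1}\succeq I$ and $R_0=X^\top RX=X^\top R_+X$. Since $VR_0=R_0$, we obtain $VF_0+F_0^\top V=R_0$, and thus $\operatorname{tr}F_0=\beta(\lambda)$. Write $V-I=Z^\top Z$ with $Z$ of full row rank, and let $Y=CX$, $U=B^\top X$. Then
$$Z^\top ZF_0+F_0^\top Z^\top Z=Y^\top Y-U^\top U. \tag{5}$$

Choose a right inverse $Z^\dagger$ of $Z$ such that the range of $YZ^\dagger$ is orthogonal to $Y(\ker Z)$. Let $Y^\dagger$ be the pseudoinverse of $Y|_{\ker Z}$. Define $\Delta$ by
$$\xi=Z^\dagger z+Y^\dagger y,\qquad \dot z=-\lambda z+ZF_0\xi+(YZ^\dagger)^\top(y-Y\xi),\qquad u=U\xi .$$
By (5), $2z^\top(\dot z+\lambda z)+|u|^2=|y|^2-|y-Y\xi|^2$, so $\Delta$ is admissible.

If $(x,z)=(X\xi_0,Z\xi_0)$, then $\xi-\xi_0\in\ker Z\cap\ker Y$. By (5), both $U$ and $ZF_0$ vanish on this intersection. These states therefore form an invariant subspace with dynamics $F_0-\lambda I$, and $S_\lambda\ge\operatorname{tr}F_0=\beta(\lambda)$. Proposition 2.2 gives equality and excludes further poles in $\operatorname{Re}s>-\lambda$. ∎

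### 3.2 Bode integrals and graphical bounds

**Corollary 3.2.** With the maximum taken over stable real rational $\Delta$ such that $\|\Delta\|_\infty\le1$,
$$\beta(\lambda)=S_\lambda(A)+\max_\Delta\left\{\frac1{2\pi}\int_{\mathbb R}\log\big|\det\big(I-\Delta(j\omega)H(j\omega-\lambda)\big)\big|\,d\omega+\frac12\operatorname{tr}\big(\Delta(\infty)CB\big)\right\}. \tag{6}$$
For a SISO system, let $N_\rho=S_\lambda(A)+\frac1{2\pi}\int_{\mathbb R}\log^+\big(\rho|H(j\omega-\lambda)|\big)d\omega$. Then, for every $\rho>1$,
$$N_1\le\beta(\lambda)\le\frac{\rho+1}{\rho-1}N_\rho . \tag{7}$$

*Proof of Corollary 3.2.* As a principal value, $\int\log|(j\omega-s)/\omega|\,d\omega=\pi|\operatorname{Re}s|$. Apply this to the shifted closed-loop and open-loop poles, and use $2\max(0,a)=|a|+a$. The right side of (6), before maximization, is then $S_\lambda$ of the loop closed with $\Delta(s+\lambda)$. The bounded real lemma and Propositions 2.2 and 3.1 give (6).

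Let $\Sigma(\zeta)$ be this value of $S_\lambda$ when $\Delta$ is multiplied by $\zeta\in\mathbb C$. By Jensen's formula, its mean over $|\zeta|=\rho$ is at most $N_\rho$, with equality for $\Delta=1$. The Hermitian version of (4) holds for complex gains of modulus one, which gives the lower bound.

The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [16]. Applying this to the exterior powers of the closed-loop exponential shows that $\Sigma$ is subharmonic. It is also nonnegative, so Poisson's inequality at $\zeta=1$ gives the upper bound. ∎

The integral in $N_1$ runs over exactly those frequencies at which the shifted Nyquist plot violates the circle criterion.

**Example 3.3.** Consider $G(s)=(1+s/n)^{-n}$ with the memoryless nonlinearity $\varphi(y)=b\sin y$, $b>1$. The circle criterion certifies only $p=n$. For $n\ge2$ we have $|H(j\omega-1)|\le4b/(1+\omega^2/2n)$, so (7) bounds the dimension of the attractor by $O(\sqrt n)$. This order is correct, because the number of unstable roots of $(1+s/n)^n=-b$ grows like $\sqrt n$.

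## 4 Differential design of Lur'e feedback systems

The extremal linear loop has no chaotic behavior. We now convert its volume growth into bounded recurrent motion, under the following assumptions.

**(A1)** $A+BKC$ is Hurwitz for some matrix $K$ with $\|K\|<1$.

**(A2)** $\|H(j\omega)\|>1$ for some $\omega$.

Assumption (A2) excludes $R_0(P)\preceq0$, so $\beta(0)>0$. All nonlinearities constructed below are $C^\infty$.

### 4.1 Observers and interpolation

Choose $L_o$ and $W\succ0$ so that $A-L_oC$ contracts the $W$-norm at a rate larger than $\lambda+1$. A *design of weight* $\varepsilon$ is a strictly admissible nonlinearity with state $(\varepsilon W^{1/2}\hat x,z)$, where
$$\dot{\hat x}=A\hat x+Bu+L_o(y-C\hat x). \tag{8}$$
The subspace $\hat x=x$ is invariant and exponentially attracting. On it, a design is a state feedback for $\xi=(x,z)$, and we describe designs by their action there. Additions to $(u,\dot z)$ enter through $\hat B=\operatorname{diag}(B,I)$. Every linear loop is controllable through $\hat B$.

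**Lemma 4.1.**

(i) A strictly admissible nonlinearity becomes a design when (8) is appended with a small enough weight.

(ii) Designs with the same weight and state space form a convex set. A design remains a design when a function with small enough derivative, called a *correction*, is added to $(u,\dot z)$.

(iii) Let $\zeta$ collect $\hat x$ and some components of $z$. Suppose that two such designs differ by at most $c|(y,\zeta)|$ for $r_1\le|(y,\zeta)|\le r_2$. If $r_2/r_1$ is large enough, some pointwise convex combination of them is a design that equals the first for $|(y,\zeta)|\le r_1$ and the second for $|(y,\zeta)|\ge r_2$.

The thresholds in (i) and (ii) depend on the nonlinearity only through its margin and the Lipschitz constant of $g$. The loss of margin in (ii) and (iii) can be made arbitrarily small.

*Proof of Lemma 4.1.* The observer adds at most $\varepsilon^2\big(-|\delta\hat x|_W^2+c|\delta y|^2+c|\delta z|^2\big)$ to the left side of (2), which gives (i). Inequality (2) is convex in the Jacobian of $(f,g)$, and a positive margin absorbs small changes of this Jacobian. Equation (8) is affine in $u$. This gives (ii). For (iii), interpolate with a cutoff $\chi(|(y,\zeta)|)$ for which $\sup r|\chi'(r)|$ is small. The Jacobian differs from a convex combination by at most $c\sup r|\chi'(r)|$. ∎

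### 4.2 A homoclinic orbit

An autonomous loop needs a clock to decide when to fold. Our clock is a scalar state $\nu$ that decays at a rate just above $\lambda$. The next proposition shows that the loop can recharge it.

**Proposition 4.2.** Under (A1) and (A2), there is $\lambda_0>0$ with the following property. Let $0\le\lambda<\lambda_0$, $\lambda'>\lambda$ and $\eta>0$. For every small enough weight there is a design with rate $\lambda$ and state $(\xi,\nu)$ such that:

(a) near the origin, $\dot\xi=\mathcal A\xi$ and $\dot\nu=-\lambda'\nu$, where $S_\lambda(\mathcal A)>\beta(\lambda)-\eta$ and $\mathcal A$ has at most $2n$ eigenvalues in $\operatorname{Re}s>-\lambda$;

(b) some orbit leaves the origin within $\{\nu=0\}$ and returns to it along the positive $\nu$-axis.

*Proof of Proposition 4.2.*

*Step 1: a fixed unstable loop.* It suffices to show that every sequence of rates $\lambda_i\to0$, $\lambda_i\ge0$, contains a term for which the claim holds.

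Let $\Delta^i$ be given by Proposition 3.1. Its loop has a pole with real part at least $\beta(0)/n-\lambda_i$. Unstable poles are zeros of $\det(sI-A-B\Delta^i(s)C)$, so they are uniformly bounded. By Montel's theorem, we may assume that the transfer functions $\Delta^i$ converge locally uniformly in $\operatorname{Re}s>0$, and that the chosen poles converge to a point of this half-plane. Fix a small circle around that point. By Rouché's theorem, the limit function has a convex neighborhood $\mathcal U$, in the uniform norm on the circle, whose admissible members all give unstable loops.

Scaling down the input of $\Delta^i$ and damping its state, both slightly, makes it strictly admissible. For large $i$ the result lies in $\mathcal U$. Fix one such system $\Delta_1$. It is strictly admissible with some positive rate.

*Step 2: recharging the clock.* Let $\dot z=az$ be the free dynamics of $\Delta_1$. Join $\Delta_1$ by a segment to the system $\dot z=az$, $u=Ky$, whose loop is stable. Append an observer with a weight that is valid on the whole segment.

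The closed-loop matrices $\mathcal A_\theta$ are affine in the parameter $\theta$. All but finitely many are hyperbolic, because the polynomial $\det(\mathcal A_\theta\otimes I+I\otimes\mathcal A_\theta)$ is nonzero at the stable end. For hyperbolic $\mathcal A_\theta$, let $Q\succeq0$ be the stabilizing solution of
$$\mathcal A_\theta^\top Q+Q\mathcal A_\theta=Q\hat B\hat B^\top Q .$$
Its kernel is the stable subspace, and $\xi^\top Q\xi$ is the infimal energy needed to steer $\xi$ to zero.

Starting from $\Delta_1$, consider the first point of the segment with no eigenvalue in $\operatorname{Re}s>0$. A controllable system with this property can be steered to zero with arbitrarily small energy, given enough time [17]. By continuity of the finite-horizon Gramian, $Q\to0$ as we approach that point. Fix a hyperbolic unstable member $\Delta_2$ just before it, with $\|Q\|$ small.

Put $r=|Q^{1/2}\xi|$ and $\tilde\nu=\sqrt\kappa\,\nu$, with $\kappa>0$ to be chosen. Consider
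$$\dot\xi=\mathcal A_\theta\xi-k(r,\tilde\nu)\hat B\hat B^\top Q\xi,\qquad\dot\nu=-\kappa\nu+\sqrt\kappa\,h(r). \tag{9}$$
Here $h$ is smooth, $0\le h(r)\le r$, $h=0$ on $[0,\frac14]$, and $h(r)=r$ for $r\ge\frac13$. The function $k$ takes values in $[0,1]$, is smooth away from $(0,0)$, has $r|\nabla k|$ bounded, and satisfies:

- $k=0$ if $r\le1$ and $\tilde\nu\le r/8$;
- $k\le\frac12$ if $\tilde\nu\le r/4$, with equality if also $r\ge2$;
- $k\ge\frac12$ if $\tilde\nu\ge r/4$, and $k=1$ if $\tilde\nu\ge r/2$.

Such a function is built from cutoffs in $r$ and $\tilde\nu/r$. We will make (9) smooth, and linear near the origin, by cutting $k$ off to zero on a scale $|(r,\tilde\nu)|\sim r_0$. The bound on $r|\nabla k|$ is uniform in $r_0$.

The added feedback has $\xi$-derivative $O(\|Q\|)$. Both couplings between $\xi$ and $\nu$ are $O(\sqrt{\kappa\|Q\|})$. For $\lambda\le\kappa/2$, the state $\nu$ contributes at most $-\kappa\,\delta\nu^2$ to (2). Hence, if $\|Q\|$ is small, (9) is a design for all small rates, with a margin independent of $r_0$. The required smallness of $Q$ does not depend on $\kappa$.

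Ignore the cutoff for the moment. Along (9),
$$\frac{d}{dt}r^2=(1-2k)|\hat B^\top Q\xi|^2,\qquad\dot{\tilde\nu}=\kappa\big(h(r)-\tilde\nu\big).$$
Take $\kappa$ small and start from $r=\frac14$, $\nu=0$. The orbit goes through four phases.

1. The value of $r$ reaches $1$ in bounded time, while $\tilde\nu=O(\kappa)$ and $k=0$.
2. As long as $\tilde\nu<r/4$, the function $r$ is nondecreasing and at most $2$. Since $\tilde\nu$ tracks $r$, it reaches $r/4$.
3. As long as $r/4\le\tilde\nu\le3r/4$, the function $r$ is nonincreasing, $\tilde\nu\ge\frac14$, $r\ge\frac13$ and $\dot{\tilde\nu}\ge\kappa/12$. So $\tilde\nu$ reaches $3r/4$.
4. From then on $k=1$. Indeed, $r$ is nonincreasing and obeys an exponential decay estimate independent of $\kappa$, whereas $\tilde\nu$ decays at rate at most $\kappa$. For small $\kappa$, the ratio $\tilde\nu/r$ never drops to $\frac12$.

We fix $\kappa<1$ also smaller than the decay rate of the loop with $k=1$. Then
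$$|\xi(t)|/\nu(t)\to0. \tag{10}$$
None of these choices depends on the index $i$. From now on the observer of this step counts as part of $z$.

*Step 3: leaving the origin.* Take $\lambda=\lambda_i$ so small that Step 2 applies. Let $\Delta_0\in\mathcal U$ be a strictly admissible version of $\Delta^i$ whose loop satisfies $S_\lambda>\beta(\lambda)-\eta$. On a common state space, with unused states decaying freely, join $\Delta_0$ to the linear part of (9) by three paths.

1. Feed $\sqrt{1-\theta}\,y$ to $\Delta_0$ and $\sqrt\theta\,y$ to $\Delta_1$, and add their outputs with the same weights. The transfer function stays in $\mathcal U$.
2. Follow the segment from $\Delta_1$ to $\Delta_2$.
3. By convex interpolation, switch on the observer of Step 2, give the unused states decay rate $1$, and change the rate of $\nu$ from $\lambda'$ to $\kappa$. This does not affect $u$.

All these systems have unstable loops and are strictly admissible with a uniform margin. Append a new observer of small weight to all of them and to (9). Set $\nu=0$.

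At any point of the path, choose $\sigma>0$ that is smaller than the spectral abscissa and is not the real part of an eigenvalue. There is a quadratic form $V$, taking positive values, such that
$$\dot V\ge2\sigma V+|\xi|^2 \tag{11}$$
for all nearby loops. It then holds for their pointwise convex combinations as well. By compactness, the path splits into finitely many steps whose two ends share such a form.

We proceed along these steps. Suppose that a design equals $\Delta_0$ near the origin, equals the current linear system outside a ball, and has an orbit running from the origin to infinity. Initially $\Delta_0$ itself has this property.

We may assume that the escaping orbit has a component in the spectral subspace $\operatorname{Re}s>\sigma$. If it has none, controllability provides an arbitrarily small input that creates one and leaves the complementary component unchanged. Apply this input on a short arc far from the origin. Some linear coordinate is monotone on the arc, so the input is a correction supported near it.

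Now $V$ eventually becomes positive, since otherwise (11) would give $\int_0^\infty e^{-2\sigma t}|\xi|^2dt<\infty$. Thereafter $V$ grows exponentially. Use Lemma 4.1(iii) to pass to the next linear system across an annulus still farther out. By (11), the orbit continues to infinity.

After finitely many steps, the design equals the linear part of (9) outside a ball. Both $\{\nu=0\}$ and the $\nu$-axis are invariant. Conjugating by a dilation preserves (2), so the ball can be made arbitrarily small and inserted into (9). The escaping orbit then passes arbitrarily close to the compact set $\mathcal S$ of points of the unstable subspace with $r=\frac14$, $\nu=0$.

*Step 4: landing on the axis.* Measure $\xi$ in a norm that the loop with $k=1$ contracts at a rate larger than $\kappa$. For small $\eta_0$, we have $k=1$ and $h=0$ on the cone $|\xi|<\eta_0\nu$, $\tilde\nu\le2$. Without the cutoff, this cone is forward invariant and $\nu$ decreases in it.

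Let $\eta_1\ll\eta_0$. By (10) and compactness, all orbits starting near $\mathcal S$ reach $|\xi|<\eta_1\nu$ within a bounded time. Choose $r_0$ so small that the cutoff does not affect them until one time unit later. Then insert the ball of Step 3.

Once the escaping orbit satisfies $|\xi|<\eta_1\nu$, an input of size $O(\eta_1\nu)$ steers $\xi$ to zero in unit time. Write this input as a function of $\nu$, multiplied by a cutoff supported in the larger cone. Its derivative is $O(\eta_1)$, uniformly in $r_0$, so it is a correction for small $\eta_1$. It does not affect the earlier part of the orbit. The orbit now returns along the axis. ∎

### 4.3 Folding inside the sector

A *fold* of gain $\gamma\in(0,1)$ and scale $\ell$ consists of finitely many centers $\pi_i$ and targets $\tau_i$ such that $|\pi_i-\pi_j|\ge4\ell$ and $|\tau_i-\tau_j|\le\gamma\ell$ for $i\ne j$. It defines the map
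$$\mathcal G(\pi)=\tau_i+\gamma(\pi-\pi_i)\qquad\text{for }|\pi-\pi_i|\le\ell/2 .$$
The next lemma implements any fold in a time that does not depend on the number of its centers.

**Lemma 4.3.** Let $\|K\|<1$ and $\lambda'>\lambda$, with $A+BKC+\lambda'I$ Hurwitz. Let $\Gamma>\lambda'+1$, and let $\Delta_0$ be a linear design of small weight with $\xi\in\mathbb R^N$. Append states $w,a\in\mathbb R^N$ with $\dot w=-\lambda'w$ and $\dot a=-\Gamma a$. Let $\psi$ be a smooth bi-Lipschitz diffeomorphism of $\mathbb R^N$ with $\psi(0)=0$.

There are constants $L,\gamma,c$ such that every fold of gain $\gamma$ has a time-varying design on $[0,L]$ with margin at least $1/c$, equal to $\Delta_0$ near both endpoints, and satisfying:

(a) if $w(0)=0$, $|a(0)|\le\ell/c$ and $|\psi(\xi(0))-\pi_i|\le\ell/2$, then
$$\xi(L)=\mathcal G(\psi(\xi(0))),\qquad w(L)=0,\qquad|a(L)|\le c\,(\ell+|\pi_i-\pi_1|);$$

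(b) its difference from $\Delta_0$, and the partial derivative of this difference in time, are bounded by $c\,(|(y,\xi,w,a)|+|\pi_1|+|\tau_1|+\ell)$.

*Proof of Lemma 4.3.* At the beginning, pass from $\Delta_0$ to $u=Ky$, $\dot z=-\Gamma z$ by convex interpolation in time. At the end, pass back. Write $\pi=\psi(\xi(0))$. In between, perform the following stages, using inputs that are smooth and compactly supported in time within each stage. Extra damping of $w$ never reduces the margin.

1. *Copy.* The vector $\xi(0)$ is a known linear function of the current $\xi$. Feed a small multiple of $\pi$ to $\dot w$. Afterwards $w=\varepsilon_1e^{-\lambda't}\pi$ for some $\varepsilon_1>0$.
2. *Erase $\xi$.* The free motion of $\xi$ decays faster than $e^{-\lambda't}$. After a long enough wait, $\xi$ is therefore a function of $w$ with arbitrarily small derivative. A correction depending on $w$ steers $\xi$ to zero in unit time.
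3. *Record.* Read $\pi$ from $w$, and feed a small multiple of $\pi-\pi_1$ to $\dot a$. Afterwards $a=e^{-\Gamma t}\big(a(0)+\varepsilon_2(\pi-\pi_1)\big)$ for some $\varepsilon_2>0$. Thus $\hat\pi=\pi_1+e^{\Gamma t}a/\varepsilon_2$ lies within $\ell$ of $\pi_i$ if $|a(0)|\le\varepsilon_2\ell/2$.
4. *Fold.* Bring $w$ to $\mathcal G(\pi)/\varepsilon_3$, as explained below.
5. *Inject.* By a correction linear in $w$, steer $\xi$ to a small invertible linear image of $w$. Choose this image so that $\xi(L)$ equals $\varepsilon_3$ times the value of $w$ after stage 4. This fixes $\varepsilon_3>0$.
6. *Erase $w$.* Damp $w$ strongly for unit time. It is then a linear function of $\xi$ with small norm, and a correction depending on $\xi$ steers it to zero in unit time.

For stage 4, let $\chi$ be a smooth cutoff equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
$$\Phi(\hat\pi)=\tau_1-\gamma\hat\pi+\sum_j\chi\Big(\frac{\hat\pi-\pi_j}{\ell}\Big)\big(\tau_j-\tau_1+\gamma(\hat\pi-\pi_j)\big).$$
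At most one summand is nonzero at any point, so $\|\partial\Phi\|\le c\gamma$ independently of the fold. Within distance $\ell$ of $\pi_i$, we have $\Phi=\tau_i-\gamma\pi_i$.

Take $\gamma$ small. Extra damping then brings the free motion of $w$ to $\gamma\pi/\varepsilon_3$ in unit time, while a correction depending on $a$ adds $\Phi(\hat\pi)/\varepsilon_3$. This proves (a). The bounds in (b) follow from the formulas. ∎

**Lemma 4.4.** Let $E$ be a Euclidean space of dimension $d$. Let $\Theta$ be a $C^1$ map from a neighborhood of $\xi_0\in E$ to $E$, with invertible derivative $D$ at $\xi_0$. For every small ball $\mathcal B$ of radius $\varrho$ about $\xi_0$, there is a fold of gain $\gamma$ and scale $2\varrho/\gamma$, with centers in $\Theta(\mathcal B)$ and targets in $\mathcal B$, that has the following property. Its centers fall into
$$M\ge|\det D|/c-1$$
groups, and each group provides every point of $\mathcal B$ with a preimage in $\mathcal B$ under $\mathcal G\circ\Theta$. The constant $c$ depends only on $d$ and $\gamma$.

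*Proof of Lemma 4.4.* Let $\sigma_i$ be the singular values of $D$. For small $\varrho$, the set $\Theta(\mathcal B)$ contains a box with half-sides $\sigma_i\varrho/(2\sqrt d)$. Let $\mathcal Q$ be the parallel box with half-sides $\min(\sigma_i,1)\varrho/(2\sqrt d)$. Its radius is less than $\ell/2$.

The first box contains at least $c^{-1}\prod\max(\sigma_i,1)$ translates of $\mathcal Q$ centered on a grid of step $4\ell$. By volume comparison, $\mathcal B$ is covered by at most $c/\prod\min(\sigma_i,1)$ translates of $\gamma\mathcal Q$ centered in $\mathcal B$. Divide the grid points into groups of that size, and give each group the centers of this cover as its targets. ∎

## 5 The asymptotic behavior of Lur'e systems beyond the circle criterion

### 5.1 Time-invariant nonlinearities

**Theorem 5.1.** Let the minimal system (1) satisfy (A1) and (A2). Take suprema over all time-invariant admissible nonlinearities with rate $\lambda$, of any order, and over all compact invariant sets of their loops.

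(i) For $\lambda=0$, $\ \sup h_{\rm top}=\beta(0)>0$.

(ii) There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$,
$$\sup\dim_H=\sup\dim_B=\frac{\beta(\lambda)}{\lambda}.$$

In both cases the supremum is approached by global attractors of loops with $C^\infty$, strictly admissible nonlinearities.

*Proof of Theorem 5.1.* Proposition 2.2 gives the upper bounds. Decrease the $\lambda_0$ of Proposition 4.2 so that $A+BKC+\lambda_0I$ is Hurwitz and $(2n+1)\lambda_0<\beta(0)$. Apply that proposition with $0\le\lambda<\lambda'<\lambda_0$ and small $\eta$.

Let $E$ be the spectral subspace of $\mathcal A$ for $\operatorname{Re}s>-\lambda$. Put $d=\dim E$ and
$$\alpha=\operatorname{tr}\mathcal A|_E=S_\lambda(\mathcal A)-d\lambda>\lambda' .$$

*The return map.* Well inside the linear region, choose a point $(\xi_*,0)$ on the outgoing part of the homoclinic orbit and a point $(0,\nu_1)$ on the incoming part. Note that $\xi_*\in E$. Let $\Sigma$ be a small hyperplane section through $(\xi_*,0)$, transverse to the flow and parallel to the $\nu$-axis.

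Following the homoclinic orbit defines a local diffeomorphism from $\Sigma$ to $\{\nu=\nu_1\}$. It sends $\Sigma\cap(E\times\mathbb R)$ to a $d$-dimensional submanifold through $\xi=0$. Choose a local diffeomorphism $\psi$ that fixes $0$ and maps this submanifold into $E$. Extend it to a bi-Lipschitz diffeomorphism by interpolating with its linear part. Apply Lemma 4.3 with $\Gamma>\|\mathcal A\|+\lambda'+1$, and set $\nu_0=\nu_1e^{-\lambda'L}$.

For large $T$, the orbit from $(\xi_T,\nu_0)$, where $\xi_T=e^{-\mathcal AT}\xi_*$, stays in the linear region and meets $\Sigma$ at time $T$. Continue it to $\{\nu=\nu_1\}$ and apply $\psi$. Doing the same for nearby orbits defines a map $\Theta$ from a neighborhood of $\xi_T$ in $E$ to $E$.

In the linear region, the flow on $E\times\mathbb R$ has divergence $\alpha-\lambda'$. Its normal speeds at the two sections do not depend on $T$. Liouville's formula therefore gives, for $D=\partial\Theta(\xi_T)$,
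$$|\det D|\ge e^{(\alpha-\lambda')T}/c,\qquad\|D\|\le ce^{\|\mathcal A\|T}.$$
Here and below $c$ does not depend on $T$. Both $\xi_T$ and $\Theta(\xi_T)$ tend to zero. Lemma 4.4 provides a ball $\mathcal B\subset E$ and a fold with
$$\log M\ge(\alpha-\lambda')T-c. \tag{12}$$
Its centers, targets and scale are arbitrarily small when $T$ is large and $\varrho$ is then chosen small.

*Inserting the fold.* In the design of Lemma 4.3, replace $t$ by $\log(\nu_1/\nu)/\lambda'$. By the interpolation of Lemma 4.1(iii), use this design where $|(y,\xi,w,a)|\le r_1$ and the previous design where $|(y,\xi,w,a)|\ge r_2$. Outside $\nu_0<\nu<\nu_1$ nothing is changed.

By Lemma 4.3(b), the required bound on the difference holds once $|\pi_1|+|\tau_1|+\ell\le r_1$. The additional derivative with respect to $\nu$ is then at most $cr_2$. So the result is a time-invariant design if $r_2$ and $r_1/r_2$ are small. These radii do not depend on $T$. For small $r_2$, the modified tube meets the homoclinic orbit only on its incoming part.

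For large $T$, the orbits used by the fold cross the tube within radius $r_1$. Their return map on $\{\nu=\nu_0,\ w=0\}$ has $\xi$-component exactly $\mathcal G\circ\Theta$, and their return times lie in $[T,T+c]$. The condition on $a(0)$ is reproduced at every passage, because $a$ returns with size at most $c\ell e^{(\|\mathcal A\|-\Gamma)T}$.

*Remembering the past.* Append a state $v\in\mathbb R^M$ with $\dot v=-\lambda'v$. During stage 4, feed it a pulse that adds $\varepsilon e_i$ when the active center belongs to group $i$, where $e_i$ is the $i$th unit vector. This input is a smooth function of the state, supported in the tube. It is a correction for small $\varepsilon$.

Finally, use Lemma 4.1(iii) to pass, very far from the origin, to $u=Ky$ with damped internal states. The full loop is now a bounded perturbation of a stable linear system. It has a compact global attractor $\mathcal K$, which contains every solution that is bounded in the past.

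For each group $i$, fix a map $\phi_i:\mathcal B\to\mathcal B$ that selects a preimage from this group. Given $\xi\in\mathcal B$ and a sequence $(i_1,i_2,\dots)$, successive application of $\phi_{i_1},\phi_{i_2},\dots$ defines a backward orbit. Complete it with the bounded solutions for $a$ and $v$. This gives a point of $\mathcal K\cap\{\nu=\nu_0\}$ above $\xi$, with
$$v=\varepsilon\sum_{k\ge1}e^{-\lambda't_k}e_{i_k}.$$
Here $t_k$ is the time elapsed since the $k$th last pulse. It depends only on $\xi,i_1,\dots,i_{k-1}$, and it satisfies $t_{k+1}-t_k\ge T$ and $t_k\le k(T+c)$.

Suppose that two sequences first differ at index $k$. For large $T$, the corresponding solutions above the same $\xi$ satisfy
$$|v(-t_k)-v'(-t_k)|\ge\varepsilon/2,\qquad|v(0)-v'(0)|\ge\tfrac12\varepsilon e^{-\lambda'k(T+c)}. \tag{13}$$

*Entropy.* The first inequality in (13) gives $M^k$ orbits that are $\varepsilon/2$-separated over a time interval of length $k(T+c)$. Hence $h_{\rm top}(\mathcal K)\ge(\log M)/(T+c)$. For $\lambda=0$, let $T\to\infty$ in (12) to obtain
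$$\sup h_{\rm top}\ge\alpha-\lambda'>\beta(0)-\eta-\lambda' .$$
Letting $\eta,\lambda'\to0$ proves (i).

*Dimension.* Apply the mass distribution principle to the uniform measure on sequences. By the second inequality in (13), the fiber of $\mathcal K\cap\{\nu=\nu_0\}$ above each $\xi\in\mathcal B$ has Hausdorff dimension at least $(\log M)/(\lambda'(T+c))$.

If all fibers of a Lipschitz map over a $d$-dimensional ball have dimension at least $s$, its domain has dimension at least $d+s$ [18, Theorem 7.7]. The flow is transverse to $\{\nu=\nu_0\}$ and adds one more dimension. Therefore
$$\dim_H\mathcal K\ge d+1+\frac{\log M}{\lambda'(T+c)} .$$
Letting $T\to\infty$ gives
$$\sup\dim_H\ge d+\frac{\alpha}{\lambda'}\ge\frac{S_\lambda(\mathcal A)}{\lambda'}>\frac{\beta(\lambda)-\eta}{\lambda'} .$$
Letting $\eta\to0$ and $\lambda'\to\lambda$ proves (ii). ∎

The clock removes $\lambda'$ from the volume growth in (12), which costs one dimension. The flow direction restores it. This is why the formula is exact at a fixed rate.

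**Remark 5.2.** The loops constructed above are memoryless multivariable Lur'e systems for an enlarged linear part. If $\Delta$ is strictly admissible and $\mu$ is large, then (2) shows that
$$(y,\sqrt\mu\,z)\mapsto\big(g,\ \sqrt\mu\,z+(f+\lambda z)/\sqrt\mu\big)$$
has derivative of norm at most one. In feedback with $\operatorname{diag}\big(H,\frac{\mu}{s+\mu+\lambda}I\big)$, this map reproduces the loop. The added lags have zero residual in (3), so they leave $\beta(\lambda)$ unchanged.

**Example 5.3.** Let $H(s)=b/(s+a)$ with $b>a>0$. The realization $B=C=\sqrt b$ with $P=1$ gives $\beta(\lambda)\le b-a+\lambda$, and the constant gain $1$ attains this value. The supremum of the entropy is $b-a$. For small $\lambda$, the supremum of the dimension is $1+(b-a)/\lambda$.

**Example 5.4.** Consider the oscillator of [1], with $G(s)=1/((s+1)(s+2)(s+3))$ and sector $[0,100]$. The gain $50$ is stabilizing and $|H(j\sqrt{11})|=5$, so (A1) and (A2) hold. The gain $100$ produces two unstable poles whose sum exceeds $0.71$. Hence $\beta(\lambda)>0.71+2\lambda$.

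For small $\lambda$, the sector therefore contains dynamic nonlinearities whose attractors have dimension above $2+0.71/\lambda$. At $\lambda=2.6$, the circle criterion of [1] holds with $p=2$, and compact invariant sets have dimension at most $2$. So some restriction on $\lambda$ is necessary in Theorem 5.1(ii).

### 5.2 Time-periodic nonlinearities

With an external clock, Proposition 4.2 is not needed and the conditions on $\lambda$ become explicit.

**Theorem 5.5.** Let $\lambda>0$, and let $A+BKC+\lambda I$ be Hurwitz for some $\|K\|<1$. Let $p\le n$ be the number of poles in $\operatorname{Re}s>-\lambda$ of a loop given by Proposition 3.1, and suppose that $\beta(\lambda)>p\lambda$. Over all time-periodic admissible nonlinearities with rate $\lambda$, and all compact invariant sets of their period maps,
$$\sup\dim_H=\sup\dim_B=\beta(\lambda)/\lambda .$$

*Proof of Theorem 5.5.* Make the extremal system strictly admissible as in Step 1 of Proposition 4.2, and append an observer. Let $\mathcal A$ be the resulting loop matrix and $E$ the spectral subspace of the $p$ perturbed poles. Then $\alpha=\operatorname{tr}\mathcal A|_E$ is arbitrarily close to $\beta(\lambda)-p\lambda>0$.

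In each period, run this linear design for time $T$. Then run the design of Lemma 4.3, with $\psi$ the identity, $\lambda'$ close to $\lambda$, and $\Gamma$ large. Choose the fold by Lemma 4.4 for $\Theta=e^{\mathcal AT}|_E$, so that $\log M\ge\alpha T-c$.

Append $v$ and stabilize at infinity as before. The fiber argument gives $\dim_H\ge p+(\log M)/(\lambda'(T+L))$. Let $T\to\infty$, then $\lambda'\to\lambda$ and $\alpha\to\beta(\lambda)-p\lambda$. Proposition 2.2 gives the reverse inequality. ∎

## 6 Conclusions

When a sector contains a stabilizing gain in its interior but the circle criterion is strictly violated, the shifted frequency response determines the worst-case complexity of the loop over dynamic nonlinearities. The supremum of the entropy is $\beta(0)$, and for small rates the supremum of the dimension is $\beta(\lambda)/\lambda$. Constant quadratic storages are thus lossless for both quantities in this setting.

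Three questions remain open. The threshold $\lambda_0$ comes from a compactness argument and is not explicit. The chaotic sets lie in the global attractor, but we have not shown that they attract typical solutions. For memoryless nonlinearities on an unmodified linear part, the exact worst case is still unknown.
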